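\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{\it Example}

\title{Modes of extended sine-skewed circular distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Circular statistics; Jones--Pewsey distribution;
Sine-skewed circular distributions; Unimodality

\begin{abstract}
The order $m$ of an extended sine-skewed distribution was introduced to make the
skewing stronger. We ask whether it also makes extra modes more likely. Strength is
measured by the slope of the log-density at the location parameter. For every
positive, twice continuously differentiable symmetric base density whose derivative
vanishes only at its mode and antimode, we find the slope at which unimodality is
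first lost, and prove that it is nondecreasing in $m$. Ordinary sine-skewing is the
worst case among all skewing functions with a bounded, symmetric, unimodal density.
A Jones--Pewsey base with shape $\psi$ stays unimodal for all orders, concentrations
$\kappa$ and skewness parameters $|\lambda|\le1$ if and only if $-5\le\psi\le-1/5$.
This includes the wrapped Cauchy base, for which the problem was open. A von Mises
base gives at most two modes, and we determine the bimodal region for every order.
In particular, there is only one mode if $|\lambda|\le1/\sqrt2$ or
$\kappa\le m+3\sqrt3/2$, and none of these constants can be improved uniformly in $m$.
\end{abstract}

\section{Introduction}\label{Intro}
Multiplying a symmetric circular density by a skewing function gives an asymmetric
model with no new normalizing constant; see \citet{UJ09}, \citet{AP11} and
\citet{LV17}. A drawback is that a unimodal density may acquire a second mode, which
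is produced by the construction and need not reflect anything in the data.

To obtain more asymmetry than the sine-skewed distributions of \citet{AP11} allow,
\citet{MSA24} introduced the extended sine-skewed (ESS) density of order $m\ge0$,
\begin{equation}
2f_0(\theta-\mu)\,G_m\{\lambda\sin(\theta-\mu)\},\qquad -1\le\lambda\le1. \label{ESS}
\end{equation}
Here $f_0$ is a symmetric base density and $G_m$ is the distribution function with
density proportional to $(1-x^2)^m$ on $(-1,1)$. Order $0$ is sine-skewing.

Little is known about the modes of \eqref{ESS}. For $m=0$, \citet{AP11} found that
the wrapped Cauchy base always gives a unimodal density and that the von Mises base
does not. As \citet{AL22} note, the wrapped Cauchy was the only non-uniform base in
that study with this property. \citet{MSA24} observed that unimodality can also fail
for the von Mises base with $m=1,2$, and left the wrapped Cauchy base with $m\ge1$
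as an open problem. On the real line, \citet[Proposition 9]{AR12} proved that a
log-concave base and a skewing function concave on $(0,\infty)$ suffice for
unimodality, under smoothness and strictness conditions, and \citet{MG04} showed
that a cubic skewing of the normal density has at most two modes. The argument of
\citet{AR12} does not carry over to the circle. No smooth non-uniform circular
density is log-concave, and there is a second arc on which the base and the skewing
factor move in opposite directions.

This paper asks whether the additional skewness supplied by the order has to be paid
for with additional modes. At a fixed value of $\lambda$, the answer can be yes. But
$\lambda$ means different things at different orders. We show that when orders are
compared at equal slope, raising the order never makes the first extra mode appear
earlier. This holds for every base density satisfying the smoothness and strict
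unimodality condition A1 below. The criterion behind it is necessary and sufficient,
and it gives sharp results for the standard base densities.

Section \ref{Sec2} defines the slope and the quantities in the criterion. Section
\ref{Sec3} states the comparison of orders and then treats the Jones--Pewsey and von
Mises bases. Section \ref{Sec4} gives examples, including the fits reported by
\citet{MSA24}, and Section \ref{Sec5} discusses the cylinder and the line. Proofs
are in Appendix \ref{appendix}.

\section{Skewing functions and the critical slope}\label{Sec2}
We set $\mu=0$ and make the following assumption throughout.
\begin{itemize}
\item[A1] The circular density $f_0$ is positive, even and twice continuously
differentiable, and $\varphi:=-f_0'/f_0$ is positive on $(0,\pi)$.
\end{itemize}
A continuous circular density $f$ is \emph{unimodal} if it is nondecreasing on one
arc and nonincreasing on the complementary arc. Equivalently, there are no four
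points in cyclic order with
\begin{equation}
\min\{f(\theta_1),f(\theta_3)\}>\max\{f(\theta_2),f(\theta_4)\}. \label{four}
\end{equation}
Hence unimodality is preserved under pointwise limits.

A distribution function $G$ on $\mathbb R$ is called \emph{bell-shaped} if it has a
bounded even density $g$ that is nonincreasing on $[0,\infty)$ and continuous at $0$.
It is called \emph{regular} if, in addition, $g$ is positive and continuously
differentiable on some interval $(-b,b)$, $0<b\le\infty$, and vanishes outside it.
The function $G_m$ is regular with $b=1$, and its density is
\[
g_m(x)=\frac{a_m}{2}(1-x^2)^m,\qquad
a_m=\Bigl\{\int_0^1(1-x^2)^m dx\Bigr\}^{-1}
=\frac{2\Gamma(m+3/2)}{\sqrt\pi\,\Gamma(m+1)}.
\]
The constant $a_m$ increases strictly from $a_0=1$. We study the densities
\[
f_{G,\lambda}(\theta)=2f_0(\theta)G(\lambda\sin\theta),
\]
and write $f_{m,\lambda}$ when $G=G_m$. Changing the sign of $\lambda$ reflects the
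density, so it is enough to consider $\lambda>0$.

The \emph{slope} of $f_{G,\lambda}$ is $(\log f_{G,\lambda})'(0)=2g(0)\lambda$. Two
skewings with the same slope perturb the base in the same way to first order near
its mode. We define the \emph{critical slope} by
\[
\Delta(G)=\inf\{2g(0)\lambda:\ \lambda>0,\ f_{G,\lambda}\text{ is not unimodal}\},
\qquad \Delta_m=\Delta(G_m),
\]
with $\inf\emptyset=\infty$. Values $\lambda>1$ are allowed in this definition. All
ESS densities \eqref{ESS} of order $m$ with base $f_0$ are unimodal if and only if
$\Delta_m\ge a_m$.

For $\lambda>0$, both factors of $f_{G,\lambda}$ are nondecreasing on $[-\pi/2,0]$
and nonincreasing on $[\pi/2,\pi]$. They compete only on the \emph{front arc}
$A_+=(0,\pi/2)$ and the \emph{back arc} $A_-=(-\pi,-\pi/2)$. On each of these arcs we
regard $w=1/f_0$ as a function of $y=\sin\theta$. For $\theta\in A=A_+\cup A_-$, put
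\begin{equation}
h(\theta)=\frac{y\,w_y}{w}=\varphi\tan\theta,\qquad
D(\theta)=-\frac{y\,w_{yy}}{w_y}
=-\tan\theta\Bigl(\varphi+\frac{\varphi'}{\varphi}+\tan\theta\Bigr). \label{hD}
\end{equation}
We have $w_y>0$, so $h$ is positive on $A_+$ and negative on $A_-$. The corresponding
quantities for a regular $G$ are
\[
k(u)=\frac{u\,g(u)}{G(u)},\qquad r(u)=-\frac{u\,g'(u)}{g(u)},\qquad |u|<b.
\]
For $G_m$ we write $k_m$ and $r_m$. Thus $r_m(u)=2mu^2/(1-u^2)$ and $k_0(u)=u/(1+u)$.

\section{Some theoretical results}\label{Sec3}
\subsection{Comparison of orders}
\begin{theorem}\label{thm:order}
Suppose that A1 holds.
\begin{enumerate}
\item[(i)] For every $m\ge0$,
\begin{equation}
\Delta_m=\inf\Bigl\{\frac{a_mu}{\sin\theta}:\ \theta\in A,\ |u|<1,\
k_m(u)=h(\theta),\ r_m(u)<D(\theta)\Bigr\}. \label{Dm}
\end{equation}
In particular,
\begin{equation}
\Delta_0=\inf\Bigl\{\frac{h(\theta)}{\{1-h(\theta)\}\sin\theta}:\ \theta\in A,\
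h(\theta)<\tfrac12,\ D(\theta)>0\Bigr\}. \label{D0}
\end{equation}
\item[(ii)] $\Delta_m\le\Delta_{m'}$ whenever $0\le m<m'$.
\item[(iii)] $\Delta(G)\ge\Delta_0$ for every bell-shaped $G$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) immediately characterize the bases that survive every
bell-shaped skewing.

\begin{corollary}\label{cor:all}
Under A1, $f_{G,\lambda}$ is unimodal for every bell-shaped $G$ and every real
$\lambda$ if and only if $D(\theta)\le0$ at every $\theta\in A$ with $h(\theta)<1/2$.
That is, $1/f_0$ must be a concave function of $\sin\theta$ on the back arc, and a
convex function of $\sin\theta$ on the part of the front arc where $h<1/2$.
\end{corollary}

A higher order reaches larger slopes within $|\lambda|\le1$. The next result shows
that this can do harm, but only through the front arc.

\begin{proposition}\label{prop:range}
\begin{enumerate}
\item[(i)] Suppose that A1 holds and that $D\le0$ at every point of $A_+$ where
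$h<1/2$. If all ESS densities of order $m$ with base $f_0$ are unimodal, then
$\Delta_{m'}=\infty$ for every $m'>m$.
\item[(ii)] For every $m>0$, there is a base satisfying A1 for which all ESS densities
of order $0$ are unimodal but some ESS density of order $m$ is not.
\end{enumerate}
\end{proposition}

\subsection{Jones--Pewsey base densities}
The density of \citet{JP05} is
\[
f_0(\theta)\propto\{1+\tanh(\kappa\psi)\cos\theta\}^{1/\psi},\qquad
\kappa>0,\ \psi\in\mathbb R.
\]
It satisfies A1. The values $\psi=-1$ and $\psi=1$ give the wrapped Cauchy and
cardioid densities, and the limit $\psi=0$ gives the von Mises density
$f_0\propto\exp(\kappa\cos\theta)$.

\begin{theorem}\label{thm:JP}
Let $f_0$ be the Jones--Pewsey density with shape $\psi$, and let
$B_m=3(m+1)+2\sqrt{m+1}$.
\begin{enumerate}
\item[(i)] If $-5\le\psi\le-1/B_m$, then the ESS density of order $m$ is unimodal for
all $\kappa>0$ and $|\lambda|\le1$.
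\item[(ii)] The ESS density is unimodal for all $m\ge0$, $\kappa>0$ and $|\lambda|\le1$
if and only if $-5\le\psi\le-1/5$. For any other $\psi$, a failure occurs at $m=0$.
\item[(iii)] The density $f_{G,\lambda}$ is unimodal for all bell-shaped $G$, all
$\kappa>0$ and all real $\lambda$ if and only if $-3\le\psi\le-1/5$.
\end{enumerate}
\end{theorem}

Taking $\psi=-1$ shows that the ESS wrapped Cauchy distribution is unimodal for every
real order $m\ge0$. This settles the problem in Section 7 of \citet{MSA24}.

\subsection{Von Mises base densities}
We call \eqref{ESS} with a von Mises base the ESS-vM density. For $0<t<1$, define
\[
E_m(t)=|k_m(-\sqrt t)|-\frac{2mt}{1-t},\qquad K_m(t)=\frac{1-1/E_m(t)}{t}.
\]
The proof of the next theorem shows that $K_m$ has a unique maximizer $t_m$. The
bimodal region is bounded by the curve
\begin{equation}
\lambda=K_m(t)^{-1/2},\qquad
\kappa=\frac{|k_m(-\sqrt t)|\sqrt{E_m(t)}}{E_m(t)-1}. \label{fold}
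\end{equation}
Let $(\lambda_m,\kappa_m)$ be the point of this curve at $t=t_m$.

\begin{theorem}\label{thm:vM}
Let $m\ge0$, $\kappa>0$ and $|\lambda|\le1$.
\begin{enumerate}
\item[(i)] The parts of \eqref{fold} with $t<t_m$ and $t>t_m$ define continuous,
strictly increasing functions $\kappa_m^-(\lambda)<\kappa_m^+(\lambda)$ on
$(\lambda_m,1]$, where $\kappa_m^+(1)=\infty$. Both tend to $\kappa_m$ as
$\lambda\downarrow\lambda_m$. The ESS-vM density has exactly two modes if
\[
|\lambda|>\lambda_m\quad\text{and}\quad
\kappa_m^-(|\lambda|)<\kappa<\kappa_m^+(|\lambda|),
\]
and exactly one mode otherwise. It is unimodal for all $\kappa$ if and only if
$|\lambda|\le\lambda_m$, and for all $|\lambda|\le1$ if and only if $\kappa\le\kappa_m$.
\item[(ii)] $\lambda_0=3\sqrt6/8$, and $\lambda_m$ decreases strictly to $1/\sqrt2$ as
$m\to\infty$.
\item[(iii)] $\kappa_0=3\sqrt3/2$, $\kappa_m$ is nondecreasing in $m$,
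$\kappa_m\ge m+3\sqrt3/2$, and $\kappa_m/m\to1$.
\item[(iv)] For fixed $\lambda\in(1/\sqrt2,1)$, as $m\to\infty$,
\[
\kappa_m^-(\lambda)/m\to2\lambda^2,\qquad
\kappa_m^+(\lambda)/m\to\lambda/\sqrt{1-\lambda^2}.
\]
\end{enumerate}
\end{theorem}

Raising the order therefore widens the range of concentrations that are safe for all
$\lambda$, and narrows the range of $\lambda$ that is safe for all concentrations. The
latter always contains $[-1/\sqrt2,1/\sqrt2]$. Since $a_m\to\infty$, the ESS-vM family
restricted to this interval is unimodal and still reaches arbitrarily large slopes.
When a second mode exists, it lies on the back arc, where
$f_{m,\lambda}<e^{-\kappa}f_{m,\lambda}(0)$.

The second mode can be traced to the light tails of $g_m$.

\begin{proposition}\label{prop:tail}
Let $G$ be regular with $b=\infty$, and let $f_0$ be the von Mises density. Then
$f_{G,\lambda}$ is unimodal for all $\kappa>0$ and all real $\lambda$ if and only if
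$g(u)/[u\{1-G(u)\}]$ is nonincreasing on $(0,\infty)$.
\end{proposition}

This condition forces $1-G(u)\ge\exp(-Cu^2)$ for some $C$ and all large $u$, so the
tails cannot be lighter than Gaussian ones.

\section{Examples}\label{Sec4}
\begin{example}
The threshold $(\lambda_m,\kappa_m)$ is approximately $(0.919,2.60)$ for $m=0$,
$(0.905,4.67)$ for $m=1$ and $(0.895,6.54)$ for $m=2$. For $m=0$, the equation
$K_0(t)=1$ gives $\sqrt t=(\sqrt5-1)/2$. Hence the sine-skewed von Mises density with
$|\lambda|=1$ is bimodal exactly when $\kappa>\{(1+\sqrt5)/2\}^{5/2}\approx3.330$.
\end{example}

\begin{example}
\citet[Section 6]{MSA24} fit ESS-vM densities of orders $0,\ldots,4$ to two sets of
termite mound orientations. All fits to their first dataset have
$|\hat\lambda|\le0.5721<1/\sqrt2$ and are unimodal. For the second dataset, the fit of
order $0$ has $\hat\lambda=1$ and $\hat\kappa=3.8653$, so it is bimodal. The fits of
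orders $1$ to $4$ have $\hat\kappa\le3.4304<1+3\sqrt3/2$, so they are unimodal.
\end{example}

\begin{example}
The normal, logistic and Cauchy distribution functions satisfy the condition of
Proposition \ref{prop:tail}. For the normal, this is the Mills ratio inequality of
\citet{Go41}. For the other two, $g/(1-G)$ equals $G$ and
$\{(1+u^2)\arctan(1/u)\}^{-1}$, respectively, and both $G(u)/u$ and
$\{u(1+u^2)\arctan(1/u)\}^{-1}$ are decreasing. These three skewings of the von Mises
density are therefore always unimodal.
\end{example}

\section{Discussion}\label{Sec5}
We first consider the cylinder. \citet{MSA24} suggest using $G_m$ in the Weibull-based
model of \citet{AL17}. Up to location and scale, the resulting density is
proportional to
\[
G_m(\lambda\sin\theta)\,x^{\alpha-1}\exp\{-x^\alpha(1-\tanh(\kappa)\cos\theta)\},
\qquad x>0.
\]
Let $\alpha>1$. For fixed $\theta$, this is a unimodal function of $x$ whose maximizer
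is continuous in $\theta$. Its maximum is proportional to
$G_m(\lambda\sin\theta)\{1-\tanh(\kappa)\cos\theta\}^{-(\alpha-1)/\alpha}$. The
superlevel sets of the joint density are thus connected exactly when those of this
profile are. The profile is proportional to an ESS Jones--Pewsey density with
$\psi=-\alpha/(\alpha-1)$. By Theorem \ref{thm:JP}(ii), the superlevel sets are
connected for all $m\ge0$, $\kappa>0$ and $|\lambda|\le1$ if and only if
$\alpha\ge5/4$. The same threshold applies to the original model, where $m=0$.

Next, let $f_0$ be a positive, even, twice continuously differentiable density on the
real line with $f_0'<0$ on $(0,\infty)$, and let $w=1/f_0$. The proof of Theorem
\ref{thm:order} applies with $y=x$, with $A_+$ replaced by $(0,\infty)$, and with no
back arc. It shows that $2f_0(x)G(\lambda x)$ is unimodal for all bell-shaped $G$ and
all $\lambda$ if and only if $w''(x)\ge0$ at every $x>0$ with $xw'(x)<w(x)/2$. For such
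bases and a linear argument, this replaces the log-concavity condition of
\citet[Proposition 9]{AR12} by an exact one. Convexity of $1/f_0$ is the
$(-1)$-concavity of \citet{DJ88}, which \citet{AR12} use for skew-elliptical densities.

Finally, Theorem \ref{thm:order} concerns the slope at which unimodality is first lost.
It does not compare the numbers of modes beyond that slope. We have counted them only
for the von Mises base.

\appendix
\section{Proofs of the results}\label{appendix}
We write $s=|\sin\theta|$ and $c=|\cos\theta|$. For a regular $G$ and $\lambda>0$, a
\emph{critical point} of $f=f_{G,\lambda}$ means a point $\theta\in A$ with
$\lambda s<b$ and $f'(\theta)=0$. On $\{\theta\in A:\lambda s<b\}$ we have
\begin{equation}
(\log f)'(\theta)=\cot\theta\,\{k(\lambda\sin\theta)-h(\theta)\}, \label{first}
\end{equation}
and $\cot\theta>0$. So the critical points are the solutions of
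$k(\lambda\sin\theta)=h(\theta)$.

\subsection{Proof of Theorem \ref{thm:order}}
We need two lemmas. The first gives a criterion for unimodality.

\begin{lemma}\label{lem:crit}
Let $G$ be regular and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $r(\lambda\sin\theta)>D(\theta)$ at every critical point, then
$f_{G,\lambda}$ is unimodal.
\item[(b)] If $r(\lambda\sin\theta)<D(\theta)$ at some critical point, then
$f_{G,\lambda}$ is not unimodal.
\end{enumerate}
\end{lemma}
{\sc Proof}. Differentiation gives
\begin{equation}
u\,k'(u)=k(1-k-r),\qquad y\,h_y=h(1-h-D). \label{ric}
\end{equation}
Hence, at a critical point,
\begin{equation}
(\log f)''(\theta)=h(\theta)\cot^2\theta\,\{D(\theta)-r(\lambda\sin\theta)\}.
\label{second}
\end{equation}

(a) Let $J_\pm=\{\theta\in A_\pm:\lambda s<b\}$. These are intervals with left
endpoints $0$ and $-\pi$, and $f'(0)>0>f'(-\pi)$. By \eqref{second}, every critical
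point in $J_+$ is a strict local maximum, so there is at most one. On
$A_+\setminus J_+$, the function $f=2f_0$ decreases. Likewise, $J_-$ contains at most
one critical point, which is a minimum. If $J_-\ne A_-$, then $f$ vanishes on
$A_-\setminus J_-$ and must decrease throughout $J_-$. Since $f$ is nonincreasing on
$[\pi/2,\pi]$ and nondecreasing on $[-\pi/2,0]$, it is unimodal.

(b) If $\theta\in A_+$, then $\theta$ is a strict local minimum and
$f(-\theta)<f(\theta)$. If $\theta\in A_-$, then $\theta$ is a strict local maximum and
$f(-\theta)>f(\theta)$. In both cases, for small $\epsilon>0$, the points
$\theta-\epsilon,\theta,\theta+\epsilon,-\theta$ satisfy \eqref{four} after a cyclic
relabelling. \hfill$\square$

\medskip
The second lemma converts a critical point at a higher order into one at a lower
order, with a smaller slope and a smaller value of $r$.

\begin{lemma}\label{lem:match}
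Suppose that either (a) $m=0$ and $G$ is regular with $g'<0$ on $(0,b)$, or (b) $m>0$
and $G=G_{m'}$ with $m'>m$. For every $v$ with $0<|v|<b$, there is $u\in(-1,1)$ of the
same sign as $v$ such that
\begin{equation}
k_m(u)=k(v),\qquad r_m(u)<r(v),\qquad a_m|u|<2g(0)|v|. \label{match}
\end{equation}
\end{lemma}
{\sc Proof}. (a) We have $r_0=0<r(v)$. Put
\[
u=\frac{v\,g(v)}{G(v)-v\,g(v)},
\]
so that $u/(1+u)=k(v)$. If $v>0$, then $G(v)-vg(v)>1/2>vg(v)$. Hence
$0<u<2vg(v)<\min\{1,2g(0)v\}$. If $v<0$, the denominator equals
$\int_0^\infty\min\{g(x),g(v)\}dx$. This exceeds both $|v|g(v)$ and
\[
\int_0^\infty\frac{g(x)g(v)}{g(0)}\,dx=\frac{g(v)}{2g(0)}.
\]
Hence $0<-u<\min\{1,2g(0)|v|\}$.

(b) Let $u_1$ have the sign of $v$ and satisfy $r_m(u_1)=r_{m'}(v)$, and let
$u_2=a_{m'}v/a_m$. Let $u_*$ be whichever of $u_1,u_2$ is closer to $0$. It suffices to
prove $|k_m(u_*)|>|k_{m'}(v)|$. The intermediate value theorem then gives $u$ strictly
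between $0$ and $u_*$ with $k_m(u)=k_{m'}(v)$, and this $u$ satisfies \eqref{match}.

Suppose first that $u_*=u_1$. Substituting $x=uz$ in $G_m(u)=\int_{-1}^ug_m(x)dx$ gives
\[
\frac1{|k_m(u)|}=\int_I\Bigl\{1+\frac{r_m(u)(1-z^2)}{2m}\Bigr\}_+^m dz,
\]
where $I=(-\infty,1)$ for $u>0$ and $I=(1,\infty)$ for $u<0$. For real $x\ne0$, the
function $m\mapsto(1+x/m)_+^m$ is nondecreasing, and strictly increasing where it is
positive. Since $r_m(u_1)=r_{m'}(v)$, we obtain $|k_m(u_1)|>|k_{m'}(v)|$.

Suppose next that $|u_2|<|u_1|$. Put $x_0=a_m|u_2|=a_{m'}|v|$ and
$\gamma_m(x)=(1-x^2/a_m^2)^m$, so that $-x\gamma_m'(x)/\gamma_m(x)=r_m(x/a_m)$. The ratio
\[
\frac{r_{m'}(x/a_{m'})}{r_m(x/a_m)}=\frac{m'(a_m^2-x^2)}{m(a_{m'}^2-x^2)}
\]
decreases on $(0,x_0]$, because $a_m<a_{m'}$. It exceeds $1$ at $x_0$, because
$r_m(u_2)<r_m(u_1)=r_{m'}(v)$. Therefore $\gamma_{m'}/\gamma_m$ decreases strictly from
$1$ on $[0,x_0]$. Now
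\[
\frac{x_0}{|k_m(\pm x_0/a_m)|}=\frac{1\pm\int_0^{x_0}\gamma_m(x)dx}{\gamma_m(x_0)}.
\]
With the plus sign, both $1/\gamma_m(x_0)$ and $\gamma_m(x)/\gamma_m(x_0)$ increase when
$m$ is replaced by $m'$. With the minus sign, the numerator increases and the
denominator decreases. In both cases $|k_m(u_2)|>|k_{m'}(v)|$. \hfill$\square$

\medskip
We now prove the theorem. Let $\Delta_m^*$ be the right side of \eqref{Dm}. If
$(\theta,u)$ belongs to the set in \eqref{Dm}, then $\lambda=u/\sin\theta$ is positive
and $\theta$ is a critical point of $f_{m,\lambda}$. Lemma \ref{lem:crit}(b) gives
$\Delta_m\le\Delta_m^*$.

Let $m$ and $G$ be as in Lemma \ref{lem:match}. This covers $G=G_{m'}$ for all
$m'>m\ge0$. Suppose that $0<2g(0)\lambda\le\Delta_m^*$, and let $\theta$ be a critical
point of $f_{G,\lambda}$. Apply the lemma with $v=\lambda\sin\theta$. Then
$k_m(u)=h(\theta)$ and $a_mu/\sin\theta<\Delta_m^*$. By the definition of $\Delta_m^*$,
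\[
D(\theta)\le r_m(u)<r(v).
\]
Lemma \ref{lem:crit}(a) shows that $f_{G,\lambda}$ is unimodal. Hence
\begin{equation}
\Delta(G)\ge\Delta_m^*. \label{lower}
\end{equation}
In particular, if $0<\delta<\Delta_m^*$, then $f_{m',\delta/a_{m'}}$ is unimodal for all
$m'>m$. Letting $m'\downarrow m$ shows that $f_{m,\delta/a_m}$ is unimodal. Thus
$\Delta_m=\Delta_m^*$, which is \eqref{Dm}. Formula \eqref{D0} follows because $k_0$
maps $(-1,1)$ onto $(-\infty,1/2)$ with inverse $h/(1-h)$. Part (ii) is now
\eqref{lower}.

For (iii), convolve $g$ with the $N(0,\epsilon^2)$ density to obtain $g^\epsilon$. By
Khinchine's representation, $g$ is a mixture of uniform densities centered at $0$. So
$g^\epsilon$ is smooth and positive, with a negative derivative on $(0,\infty)$.
Moreover, $g^\epsilon(0)\le g(0)$ and $G^\epsilon\to G$ pointwise. If
$2g(0)\lambda<\Delta_0$, then $f_{G^\epsilon,\lambda}$ is unimodal by \eqref{lower}, and
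so is its limit $f_{G,\lambda}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:range}}
We first record properties of $E_m$ that are also used in the later proofs. The upper
bound in \eqref{Ebound} is an analogue of the inequality of \citet{Go41}.

\begin{lemma}\label{lem:E}
Let $m\ge0$ and $0<t<1$. Then
\begin{equation}
2t\,\frac{d}{dt}\log|k_m(-\sqrt t)|=1+E_m(t),\qquad
\frac{2t}{1-t}<E_m(t)<\frac{1+t}{1-t}. \label{Ebound}
\end{equation}
As $m\to\infty$, $E_m(t)$ increases strictly to $(1+t)/(1-t)$. Moreover,
\begin{equation}
|k_m(-\sqrt t)|\ge1+(m+1)\{E_m(t)-1\}. \label{kE}
\end{equation}
\end{lemma}
{\sc Proof}. The identity in \eqref{Ebound} is the first equation of \eqref{ric}. The
substitution $1-x^2=(1-t)z$ gives
\[
\frac1{|k_m(-\sqrt t)|}=\frac{1-t}{2\sqrt t}\int_0^1z^m\{1-(1-t)z\}^{-1/2}dz.
\]
Taking the logarithmic derivative, we find
\[
E_m(t)=\frac{2t}{1-t}+\mathbb E\Bigl\{\frac{tV}{1-(1-t)V}\Bigr\},
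\]
where $V$ has density proportional to $z^m\{1-(1-t)z\}^{-1/2}$ on $(0,1)$. The function
inside the expectation increases strictly from $0$ to $1$. As $m$ grows, $V$ increases
strictly in the likelihood ratio order and tends to $1$ in probability. This proves the
bounds, the monotonicity and the limit. The upper bound gives
$2mt/(1-t)\ge m\{E_m(t)-1\}$, which is \eqref{kE}. \hfill$\square$

\medskip
In particular, $k_m$ is strictly increasing on $(-1,0)$.

(i) Let $m'>m$ and $\lambda'>0$. Let $\theta$ be a critical point of $f_{m',\lambda'}$,
and put $v=\lambda'\sin\theta$. By Lemma \ref{lem:crit}(a), it suffices to show that
$D(\theta)<r_{m'}(v)$. If $\theta\in A_+$, then Lemma \ref{lem:match}(a) gives
$h(\theta)=k_{m'}(v)<1/2$. Hence $D(\theta)\le0<r_{m'}(v)$.

If $\theta\in A_-$, take $u$ as in \eqref{match} and put $\lambda=u/\sin\theta$. Suppose
that $\lambda>1$. Then $k_m(\sin\theta)>k_m(u)=h(\theta)$, so $f_{m,1}'(\theta)>0$ by
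\eqref{first}. But $f_{m,1}(-\pi/2)=0$ and $f_{m,1}(-\theta)>f_{m,1}(\theta)$. The points
$\theta+\epsilon,-\pi/2,-\theta,\theta$ then satisfy \eqref{four}, contrary to the
unimodality of $f_{m,1}$. So $\lambda\le1$, and $f_{m,\lambda}$ is unimodal with critical
point $\theta$. Lemma \ref{lem:crit}(b) gives $D(\theta)\le r_m(u)<r_{m'}(v)$.

(ii) Since $k_m(y)\sim a_my$ as $y\to0$ and $a_m>1$, there is $\theta_0\in A_+$ such that
$y_0=\sin\theta_0$ satisfies $y_0/(1+y_0)<k_m(y_0)$. For the base proportional to
$(1-a\cos\theta)^{-1}$, we have $D=-c^{-2}$. As $a$ ranges over $(0,1)$, $h(\theta_0)$
takes every value in $(0,2)$. Choose $a$ so that
\[
y_0/(1+y_0)<h(\theta_0)<k_m(y_0).
\]
Now alter $\varphi$ smoothly on a short interval $I\subset A_+$ around $\theta_0$, and
symmetrically on $-I$. Keep the value $\varphi(\theta_0)$ and the inequality
$h>s/(1+s)$ on $I$, and make $\varphi'(\theta_0)$ so negative that
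$D(\theta_0)>r_m(y_0)$. The new base satisfies A1. It has $D>0$ only on $I$, so
$\Delta_0\ge1$ by \eqref{D0}. On the other hand, $k_m(u)=h(\theta_0)$ for some
$u\in(0,y_0)$, and $r_m(u)<D(\theta_0)$. So $\Delta_m<a_m$ by \eqref{Dm}.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:JP}}
The following inequality controls the front arc.

\begin{lemma}\label{lem:front}
For $m>0$ and $0<u<1$, we have $4k_m(u)<r_m(u)+(1-u^2)^{-1}$.
\end{lemma}
{\sc Proof}. The digamma function $\Psi$ is concave, so
\[
\frac{d}{dm}\log a_m=\Psi(m+\tfrac32)-\Psi(m+1)
\le\tfrac12\{\Psi(m+\tfrac32)-\Psi(m+\tfrac12)\}=\frac1{2m+1}.
\]
Hence $a_m^2\le1+2m$. Put $z=mu^2$ and $q=u^2+2z$. Then $ua_m\le\sqrt q$ and
$(1-u^2)^{-m}>1+z$. Consequently,
\[
\frac1{k_m(u)}=\frac{a_m^{-1}+\int_0^u(1-x^2)^mdx}{u(1-u^2)^m}>1+\frac{1+z}{\sqrt q}.
\]
Let $M=(1+2z)(1+z)$, so that $M\ge(1+2z)^{3/2}$. By the inequality of arithmetic and
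geometric means, $M/\sqrt q+4q\ge3M^{2/3}\ge3(1+2z)$. Therefore
\[
\frac{1+2z}{k_m(u)}+4u^2>1+2z+\frac M{\sqrt q}+4q-8z\ge4.
\]
This says that $4k_m(u)<(1+2mu^2)/(1-u^2)$, as claimed. \hfill$\square$

\medskip
For the Jones--Pewsey density, $\varphi'/\varphi=\cot\theta+\psi\varphi$. By \eqref{hD},
\begin{equation}
D=-(1+\psi)h-c^{-2}. \label{DJP}
\end{equation}
If $\psi<0$, put $\beta=-1/\psi$. Then $h=\beta as^2/\{\cos\theta\,(1-a\cos\theta)\}$,
where $a=\tanh(\kappa/\beta)$. For fixed $\theta$, as $\kappa$ ranges over $(0,\infty)$,
$|h|$ ranges over
\begin{equation}
\bigl(0,\beta(1+c)/c\bigr)\ \text{ on }A_+,\qquad
\bigl(0,\beta(1-c)/c\bigr)\ \text{ on }A_-. \label{range}
\end{equation}
In the same way, the range of $|h|$ on $A_-$ is $(0,\infty)$ if $\psi=0$, and
$(0,(1+c)/(\psi c))$ if $\psi>0$.

(i) Let $m>0$, $1/5\le\beta\le B_m$ and $0<\lambda\le1$. Let $\theta$ be a critical point
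and put $u=\lambda\sin\theta$. If $\theta\in A_+$, then $c^2\le1-u^2$. By \eqref{DJP} and
Lemma \ref{lem:front},
\[
D(\theta)\le4k_m(u)-(1-u^2)^{-1}<r_m(u).
\]
If $\theta\in A_-$, put $x=|h|/\beta$ and $E=E_m(u^2)=|h|-r_m(u)$. By \eqref{range},
$1/c>1+x$. Suppose that $r_m(u)\le D(\theta)=|h|-x-c^{-2}$. Then
$E-1\ge x+c^{-2}-1>3x+x^2$. It follows from \eqref{kE} that
$\beta x>1+(m+1)(3x+x^2)$, and so
\[
\beta>3(m+1)+\frac1x+(m+1)x\ge B_m,
\]
a contradiction. Thus $r_m(u)>D(\theta)$ at every critical point, and Lemma
\ref{lem:crit}(a) applies. Since $B_m\ge B_0=5$, the case $m=0$ follows by letting
$m\downarrow0$.

(ii) Sufficiency follows from (i). For necessity, we choose $\theta$ and a value of
$h(\theta)$ within the ranges above, and compute $D(\theta)$ from \eqref{DJP}.
\begin{description}
\item[Case 1] $\psi<-5$. Take $\theta=\pi/6$ and $h=5\beta/3<1/3$. Then
$D=(1-5\beta)/3>0$.
\item[Case 2] $-1/5<\psi\le1/2$. Take $\theta=-2\pi/3$ and $h=-5$. Then $D=1+5\psi>0$.
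\item[Case 3] $\psi>1/2$. Take $\theta=-5\pi/6$ and $h=-3/\{2(1+\psi)\}>-1$. Then $D=1/6$.
\end{description}
In each case $h<1/2$ and $h/\{(1-h)\sin\theta\}<1$. Hence $\Delta_0<1$ by \eqref{D0}.

(iii) We use Corollary \ref{cor:all}. Let $1/3\le\beta\le5$. At points of $A_+$ with
$h<1/2$, we have $D\le2h-c^{-2}<0$. On $A_-$,
\[
D\le\frac{4(1-c)}c-\frac1{c^2}=-\frac{(2c-1)^2}{c^2}\le0.
\]
This proves sufficiency. If $0<\beta<1/3$, take $\theta\in A_+$ and $h=3\beta/2<1/2$.
Then $D=3(1-\beta)/2-c^{-2}$ is positive when $\theta$ is small. The values $\psi>-1/5$
are excluded by (ii). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:vM}}
Let $0<\lambda\le1$ and $L=\lambda^2$. We omit the index $m$ from $E_m$ and $K_m$. By
\eqref{DJP}, $D<0$ on $A_+$. It follows from \eqref{second} and $f'(0)>0>f'(\pi/2)$ that
$A_+$ contains exactly one mode. Any other mode lies in $A_-$. On that arc, $s$
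increases from $0$ to $1$ with $\theta$, and \eqref{first} becomes
\begin{equation}
(\log f)'(\theta)=s\{\kappa-F_\lambda(s)\},\qquad
F_\lambda(s)=\frac{|k_m(-\lambda s)|\sqrt{1-s^2}}{s^2}. \label{F}
\end{equation}
So the other modes are the points at which $F_\lambda$ crosses the level $\kappa$ upward.
We have $F_\lambda(0+)=\infty$, and $F_\lambda(1-)=0$ if $\lambda<1$. The lower bound in
\eqref{Ebound} gives $F_1(s)>2/c$, so $F_1(1-)=\infty$. Also by \eqref{Ebound},
\[
\frac{sF_\lambda'(s)}{F_\lambda(s)}=Z(Ls^2),\qquad
Z(t)=E(t)-Y(t),\qquad Y(t)=\frac L{L-t}.
\]
For $0<t<L$, the sign of $Z(t)$ is that of $K(t)-1/L$. For $t\ge L$, we have
$K(t)<1/t\le1/L$.

\medskip
\emph{Step 1: $Z$ has at most two zeros in $(0,L)$.} Put $\bar E=(1+t)/(1-t)$ and
$r=2mt/(1-t)$. Since $E<\bar E$ and
\[
\bar E-Y=\frac{t(2L-1-t)}{(1-t)(L-t)},
\]
we have $Z(t)<0$ for $t\ge2L-1$. We may thus assume that $L>1/2$ and work on
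$(0,2L-1)$. The identity in \eqref{Ebound} gives $2tE'=E(1+E)-r(\bar E-E)$, while
$tY'=Y(Y-1)$. Subtracting, we obtain
\[
2tZ'=(1+E+Y+r)Z+\frac{P(t)}{(1-t)^2(L-t)^2},
\]
where
\[
P(t)=L(2L-3t)(1-t)^2-2mt^2(2L-1-t)(L-t).
\]
Hence there is a positive analytic integrating factor $\omega$ such that $(\omega Z)'$ is
a positive multiple of $P$.
\begin{description}
\item[Case 1] $3/4\le L\le1$. Then $2L/3\le2L-1$. If $m=0$, the only possible zero of $P$
in $(0,2L-1)$ is $2L/3$. If $m>0$, then $P<0$ on $[2L/3,2L-1)$. On $(0,2L/3)$, the
equation $P=0$ reads
\[
\frac{2L-3t}{2L-1-t}\cdot\frac{L(1-t)^2}{t^2(L-t)}=2m.
\]
Both factors are positive there, the first is nonincreasing, and the second is strictly
decreasing. So $P$ has at most one zero in $(0,2L-1)$. By Rolle's theorem, $Z$ has at
most two.
\item[Case 2] $1/2<L<3/4$. Then $P(0)>0$ and $P(2L-1)>0>P(L)$. As $P$ has degree at most
four, it has at most two zeros in $(0,2L-1)$, counted with multiplicity. So $Z$ has at
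most three. Their number is even, because $Z(0+)=-1$ and $Z(2L-1)<0$. Hence there are at
most two.
\end{description}

\emph{Step 2: proof of (i).} The function $K$ is continuous, with $K(0+)=-\infty$ and
$K(1-)=1$. By \eqref{Ebound}, $K(t)<2/(1+t)$ for all $t$, and $K(t)>1$ for $t>1/2$. By
Step 1, $K$ takes each value in $[1,\infty)$ at most twice. It follows that $\{K>1\}$ is
a single interval $(t_*,1)$, and that $K$ increases strictly on $[t_*,t_m]$ and decreases
strictly on $[t_m,1)$ for a unique $t_m$. Moreover,
$\lambda_m=K(t_m)^{-1/2}\in(1/\sqrt2,1)$.

If $\lambda\le\lambda_m$, then $F_\lambda$ is strictly decreasing and there is one mode.
If $\lambda_m<\lambda<1$, the equation $K(t)=1/L$ has two solutions $t_1<t_m<t_2$. For
$\lambda=1$, put $t_1=t_*$ and $t_2=1$. With $s_i=\sqrt{t_i}/\lambda$, the function
$F_\lambda$ is strictly decreasing on $(0,s_1)$, strictly increasing on $(s_1,s_2)$ and
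strictly decreasing on $(s_2,1)$. Define
\[
\kappa_m^-(\lambda)=F_\lambda(s_1),\qquad \kappa_m^+(\lambda)=F_\lambda(s_2-).
\]
At a zero of $Z$ we have $1-s^2=1/E$, so these values agree with \eqref{fold}. There is
exactly one upward crossing if $\kappa_m^-(\lambda)<\kappa<\kappa_m^+(\lambda)$, and none
otherwise.

The points $t_i$ are continuous in $\lambda$ and tend to $t_m$ as
$\lambda\downarrow\lambda_m$. Hence $\kappa_m^\pm$ are continuous where finite and tend
to $\kappa_m$. Since $\kappa_m^+(\lambda)\ge F_\lambda(s)$ for $s\ge s_1$, and
$F_1(1-)=\infty$, we have $\kappa_m^+(\lambda)\to\infty$ as $\lambda\uparrow1$. For each
$s$, $F_\lambda(s)$ is strictly increasing in $\lambda$. Locally in $\lambda$, each
finite $\kappa_m^\pm(\lambda)$ is the maximum or minimum of $F_\lambda$ over a fixed
compact interval. So both functions are strictly increasing.

In particular, there is one mode when $\kappa\le\kappa_m$. If $\kappa>\kappa_m$, choose
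$\lambda$ with $\kappa_m^+(\lambda)=\kappa$. A slightly larger $\lambda$ then gives two
modes. This completes the proof of (i).

\medskip
\emph{Step 3: proof of (ii)--(iv).} For $m=0$ and $u=\sqrt t$, we have $E=u/(1-u)$ and
$K=(2u-1)/u^3$. The maximum of $K$ is $32/27$, attained at $u=3/4$, where $E=3$. This
gives $\lambda_0=3\sqrt6/8$ and $\kappa_0=3\sqrt3/2$. By Lemma \ref{lem:E}, $K_m(t)$
increases strictly to $2/(1+t)$ as $m\to\infty$. So $\max K_m$ increases strictly to $2$,
which proves (ii).

For (iv), fix $\lambda\in(1/\sqrt2,1)$. The same limit shows that $t_1\to0$ and
$t_2\to2L-1$. We can write
\[
F_\lambda(s)=\frac{2mL\sqrt{1-s^2}}{1-Ls^2}+\frac{E(Ls^2)\sqrt{1-s^2}}{s^2},
\]
where $0<E(Ls^2)<(1+L)/(1-L)$. Evaluating at $s_2$ gives
$\kappa_m^+(\lambda)/m\to\{L/(1-L)\}^{1/2}$. Evaluating at $s_1$ gives
$\liminf\kappa_m^-(\lambda)/m\ge2L$. For fixed small $s$ and large $m$, we have
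$\kappa_m^-(\lambda)\le F_\lambda(s)$. Letting $m\to\infty$ and then $s\to0$ gives
$\limsup\kappa_m^-(\lambda)/m\le2L$.

It remains to finish (iii). Proposition \ref{prop:range}(i) shows that $\kappa_m$ is
nondecreasing. Put $c^2=1/E(t_m)$ and $s^2=1-c^2$. By \eqref{fold} and \eqref{kE},
\[
\kappa_m\ge\frac{c}{s^2}\Bigl(\frac1{c^2}+\frac{ms^2}{c^2}\Bigr)
=\frac1{cs^2}+\frac mc\ge\frac{3\sqrt3}2+m.
\]
Finally, $\kappa_m<\kappa_m^-(\lambda)$ and (iv) give $\limsup\kappa_m/m\le2\lambda^2$
for every $\lambda\in(1/\sqrt2,1)$. Hence $\kappa_m/m\to1$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:tail}}
On $A_+$, we have $D<0\le r$ by \eqref{DJP}. At a critical point in $A_-$, put
$u=\lambda s$. Then
\[
D(\theta)-r(u)=|k(-u)|-r(u)-c^{-2}=H(u)+1-c^{-2},
\]
where
\[
H(u)=u\,\frac{d}{du}\log\frac{g(u)}{u\{1-G(u)\}}.
\]
If $H\le0$ on $(0,\infty)$, then Lemma \ref{lem:crit}(a) applies for all $\kappa$ and
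$\lambda$. If $H(u_0)>0$, choose $\theta\in A_-$ with $c^{-2}<1+H(u_0)$, and put
$\lambda=u_0/s$ and $\kappa=|k(-u_0)|c/s^2$. Then $\theta$ is a critical point with
$D(\theta)>r(u_0)$, and Lemma \ref{lem:crit}(b) applies. \hfill$\square$

\end{document}
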